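# A Square-Root Law for Composition Attacks on Randomly Generalized Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract** Graph generalization anonymizes a network by merging its $n$ nodes into supernodes of size $k$ and publishing the edge counts between them. We study what several releases of one network reveal to an adversary who has unlimited computing power but knows the members of no supernode. For supernodes of bounded size, two releases determine every 3-connected graph of bounded degree up to $o(n)$ edges, provided the second uses random groups.

For random groups and sparse graphs, the critical supernode size is $\sqrt n$. If $k\le n^{1/2-\eta}$, a constant number of releases determines every graph of average degree at most $n^{\eta/10}$, up to a small fraction of its edges, $O(n)$ further edges, and an error proportional to the number of edges at hubs. If $k\ge n^{1/2+\eta}$, any polynomial number of releases leaks only $O(\log n)$ bits in total. This holds for exact releases of sparse Erdős–Rényi graphs. It holds for every distribution on graphs of maximum degree at most $n^{\eta/10}$ if each release withholds the supernode sizes and includes $o(n)$ spurious edges.

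## 1 Introduction

Removing the names from a social network does little to protect its members, because the pattern of connections around a person can identify them. Hay, Miklau, Jensen, Towsley and Li [13] measured this risk and proposed *graph generalization* as a remedy. The data owner divides the nodes into groups of at least $k$ and reports how many edges join each pair of groups. They proved that after one such release, no structural knowledge identifies a node with probability above $1/k$.

A valuable network is rarely summarized only once. For tables, independent anonymizations can be combined in a *composition attack* [12]. Hay et al. noted that analogous attacks might apply to graphs, and left the matter open [13, Section 5.2].

The tabular attack does not carry over directly. It uses known attributes to find the target's group in each release, and then intersects the groups. A generalized graph has no attributes, and nothing in it says which supernodes of one release overlap which supernodes of another. We show that the edge counts themselves supply this information, and we locate the supernode size at which they stop doing so. Our results are the following.

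- **Attacks with Two Releases** Suppose supernodes have bounded size. One release made by any algorithm, together with one made by random grouping, determines every 3-connected graph of bounded degree up to $o(n)$ edges. On sparse Erdős–Rényi graphs, both releases may be made by any algorithm, and they reveal the counts between intersections of supernodes up to $O(n)$ edges (Section 3).
- **Attacks up to the Square Root** For $k\le n^{1/2-\eta}$, a constant number of randomly grouped releases determines every graph with $m$ edges and average degree at most $n^{\eta/10}$. The error is $\varepsilon m+O(n)$ plus a term for hubs, and the attack tolerates a small fraction of corrupted edges (Section 4).
- **Protection beyond the Square Root** For $k\ge n^{1/2+\eta}$, polynomially many randomly grouped releases leak $O(\log n)$ bits, and $n^{o(\log n/\log\log n)}$ releases leak $n^{o(1)}$ bits. We prove this for slightly padded releases of arbitrary graphs of maximum degree at most $n^{\eta/10}$, and for exact releases of sparse Erdős–Rényi graphs (Section 5).

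The attacks use exhaustive search. Like the guarantee of [13], they concern what an adversary can infer, whatever the computational cost. Earlier work is compared in Section 6.

## 2 Modeling the adversary

We first describe the releases and the two ways in which we measure disclosure. We then introduce two tools used in the attacks. Logarithms are natural, and $n$ is large compared with all fixed parameters.

### 2.1 Graph generalization

Let $G=(V,E)$ be a simple graph with $n$ nodes, $m$ edges and average degree $d=2m/n$.

**Definition 1 (Release)** A *grouping* is a map $\ell:V\to[q]$. We call $\ell(v)$ the *label* of $v$, and the nodes with a given label a *supernode*. The *release* $G/\ell$ is the array that lists, for each unordered pair of labels (possibly equal), the number of edges whose ends have those labels.

We consider two kinds of *random grouping*, both with $k=n/q$. A *balanced* grouping is uniform among those whose supernodes all have size $k$. An *independent* grouping gives each node an independent uniform label. In both cases, for every $U\subseteq V$ and every $g:U\to[q]$,

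$$\Pr[\ell|_U=g]\le (e/q)^{|U|}. \tag{1}$$

For balanced groupings, this follows from $n(n-1)\cdots(n-s+1)\ge(n/e)^s$.

The releases of [13] also list the supernode sizes. For balanced groupings these carry no information. We use them only for the first release in Theorem 1.

**Example 1** Group a 6-cycle into pairs of opposite nodes. The release has two edges between each pair of supernodes, and two disjoint triangles could have produced it. Now group the cycle into pairs of adjacent nodes. This second release has an edge inside every supernode, which rules out the two triangles.

### 2.2 Threats

The first threat is *reconstruction*. Let $\operatorname{dist}(G,G')$ be the least number of edge insertions and deletions that make $G'$ isomorphic to $G$. An adversary who finds a graph at small distance from $G$ has approximately recovered the naive anonymization that generalization was meant to replace.

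The second threat is any substantial gain of information. If $G$ is drawn from a prior, the *leakage* of releases $Y_1,\dots,Y_T$ is the mutual information $I(G;Y_1,\dots,Y_T)$. Conditioning on background knowledge does not increase this quantity, provided that knowledge is independent of the releases given $G$. A bound on leakage therefore also limits what an informed adversary gains.

### 2.3 Correspondences and coincidences

Each edge $uv$ gives two *arcs*, $(u,v)$ and $(v,u)$. The first node of an arc is its *tail* and the second its *head*.

**Definition 2 (Correspondence)** A *correspondence* from $(G',\ell')$ to $(G,\ell)$ is a partial injection from arcs of $G'$ to arcs of $G$ that commutes with reversal and preserves the labels of tail and head.

If $G'/\ell'=G/\ell$, some correspondence matches all arcs. The attacks rest on showing that a correspondence far from an isomorphism requires many coincidences. These are controlled by a lemma of Erdős and Tetali [10].

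**Lemma 1** *Suppose each event in a family depends on a specified subset of a collection of independent variables, and the probabilities of the events sum to at most $\mu$. The probability that $s$ of the events with pairwise disjoint subsets all occur is at most $\mu^s/s!\le(e\mu/s)^s$.*

## 3 Risk assessment for two releases

We begin with a fixed graph and one random grouping. We then turn to a random graph and arbitrary groupings.

### 3.1 Well-connected graphs

Among the graphs consistent with both releases, our adversary chooses the one that is hardest to disconnect. The next lemma shows that the true graph scores well. It is a vertex analogue of classical bounds on network reliability [15].

**Lemma 2** *Let $G$ be 3-connected with maximum degree at most $\Delta$. If each node is deleted independently with probability $\delta$, the expected number of components left is at most $1+5\Delta n\delta^{3/2}$.*

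*Proof* Let $W$ be the deleted set, $c$ the number of components, and $\psi(\delta)=\mathbb E c-1$. For $v\in W$, let $n_v$ count the components adjacent to $v$. Restoring $v$ lowers $c$ by $n_v-1$, so differentiation gives

$$\delta\psi'(\delta)=\mathbb E\sum_{v\in W}(n_v-1).$$

Let $b$ count the nodes of $W$ with a neighbor in $W$. Then $\mathbb Eb\le\Delta\delta^2n$, and at most $b$ nodes have $n_v=0$.

Suppose $c\ge2$. Call a neighbor $v$ of a component *private* if $n_v=1$ and *shared* otherwise. For at least $c-b$ components, no private neighbor is adjacent to $W$. The shared neighbors of such a component separate it from the other components, so there are at least three of them. Since $n_v-1\ge n_v/2$ for shared nodes,

$$\sum_{v\in W}(n_v-1)\ge\tfrac32(c-1)-\tfrac52b .$$

This inequality also holds when $c\le1$. It follows that $(\delta^{-3/2}\psi)'\ge-\frac52\Delta n\delta^{-1/2}$. Integrate from $\delta$ to $1$ and use $\psi(1)=-1$. $\square$

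**Theorem 1 (Two releases)** *Fix $\Delta$, $K$ and $k$. Let $G$ be any 3-connected graph of maximum degree at most $\Delta$. Let $\ell_1$ be any grouping with supernodes of size at most $K$, and let $\ell$ be a balanced grouping with supernodes of size $k$, drawn independently of $\ell_1$. From $G/\ell_1$, its supernode sizes, and $G/\ell$, an adversary can compute $\hat G$ with*

$$\mathbb E\operatorname{dist}(G,\hat G)=O\big(n(\log n)^{-1/3}\big).$$

*Proof* The sizes determine $\ell_1$ up to renaming nodes, so we may treat $\ell_1$ as known. A *candidate* is a pair $(G',\ell')$ such that $G'/\ell_1=G/\ell_1$, $G'/\ell'=G/\ell$, and all supernodes of $\ell'$ have size $k$. The first condition allows at most $K^{2m}$ graphs $G'$.

Put $\delta=(\log n)^{-2/3}$, and let $R$ contain each label independently with probability $\delta$. Let $c_R$ be the number of components of $G'$ after deleting the nodes with $\ell'$-label in $R$, and put $f(G',\ell')=\mathbb E_R\,c_R$. The adversary outputs the graph of a candidate that minimizes $f$.

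For the true candidate, averaged over $\ell$, the deleted set is uniform given its size. That size has mean $\delta n$ and variance $O(n)$. We can therefore couple the set with that of Lemma 2 so that they differ in $O(\sqrt n)$ nodes on average. One node changes the number of components by at most $\Delta$, so

$$\mathbb E f(G,\ell)=O(n/\log n). \tag{2}$$

Take any candidate, and a correspondence that matches all its arcs. Let $J$ be the set of labels whose supernode contains an edge, so that $\mathbb E|J|=O(1)$. Call a label $a\notin J$ *mixed* if some node $w_a$ of $G'$ with label $a$ has arcs $(w_a,z_a)$ and $(w_a,z'_a)$ whose images have different tails $v_a\ne v'_a$. Fix such arcs for each mixed label, and let $M$ be the set of mixed labels.

For a label outside $M\cup J$, each of its $k$ nodes in $G'$ sends all its arcs to arcs with one tail. All $k$ nodes of $G$ with that label occur as tails, so this defines a bijection. These bijections preserve every edge whose labels avoid $M\cup J$. Hence

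$$\operatorname{dist}(G,G')\le2k\Delta(|M|+|J|). \tag{3}$$

We now show that many mixed labels would give $\ell$ a short description. Let $M_R$ consist of those $a\in M\cap R$ for which $z_a$ and $z'_a$ have labels outside $R$. Neither label equals $a$, so $\mathbb E_R|M_R|\ge\delta|M|/4$. Thus some $R$ satisfies

$$|M_R|-c_R\ge\delta|M|/4-f(G',\ell').$$

For such an $R$, describe $\ell$ in five steps.

1. Give $G'$, $R$, the nodes of each graph with label in $R$, and the chosen arcs for the labels in $M_R$. There are $e^{O(n)}$ choices.
2. Give $\ell$ on the nodes of $G$ with label outside $R$.
3. Give $\ell'$ on the nodes of $G'$ with label outside $R$, along a spanning forest. Each of the $c_R$ roots has $q$ choices. Any other node has at most $k\Delta$, because its label must be joined to its parent's label in the part of $G/\ell$ fixed in step 2.
4. Give $v_a$ and $v'_a$ for $a\in M_R$. They are adjacent to the known supernodes with labels $\ell'(z_a)$ and $\ell'(z'_a)$, so each has at most $k\Delta$ choices.
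5. Give $\ell$ on the remaining nodes, omitting each $v'_a$ because $\ell(v'_a)=\ell(v_a)$.

The nodes in step 4 are all distinct, so steps 2 and 5 give $n-|M_R|$ labels in total. At most $e^{O(n)}q^{n-g}$ groupings $\ell$ therefore admit a description with $|M_R|-c_R\ge g$. Take $g=Cn/\log n$ with $C$ large. By (1), these groupings have total probability at most $e^{-n}$.

Outside that event, the minimizing candidate has $|M|\le(4/\delta)(f(G,\ell)+g)$. Now apply (2) and (3). $\square$

### 3.2 Erdős–Rényi graphs

Algorithms such as GraphGen [13] choose their groups after inspecting the graph. Theorem 1 allows this for one release. When the graph is random, we can allow it for both. Write $(\ell_1,\ell_2)$ for the grouping that gives each node its pair of labels.

**Theorem 2 (Arbitrary groupings)** *Fix $\eta\in(0,1/2)$. Let $G$ contain each edge independently with probability $c/n$, where $c\ge1$ and $K^4c^2\le n^{1-\eta}$. With probability $1-o(1)$, the following holds for all groupings $\ell_1,\ell_2:V\to[n]$ with supernodes of size at most $K$. Every graph $G'$ on $V$ with groupings $\ell'_1,\ell'_2:V\to[n]$ that produce the same two releases satisfies*

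$$\big\|G'/(\ell'_1,\ell'_2)-G/(\ell_1,\ell_2)\big\|_1\le30n/\eta .$$

*Proof* Fix the four groupings, for which there are at most $n^{4n}$ choices. Call $(v_1,v_2)$ *linked* if some $w$ has $\ell'_1(w)=\ell_1(v_1)$ and $\ell'_2(w)=\ell_2(v_2)$. At most $nK^2$ pairs are linked.

An *accident* is a pair of different arcs $(v_1,u_1),(v_2,u_2)$ of $G$ such that $(v_1,v_2)$ and $(u_1,u_2)$ are linked. On average, at most $K^4c^2$ accidents use two edges, and at most $K^2c$ use the two arcs of one edge. By Lemma 1, the probability of $\lceil5n/\eta\rceil$ edge-disjoint accidents is at most $n^{-5n}$. With high probability, no choice of groupings has that many.

Now take correspondences $\phi_1,\phi_2$ that match all arcs in the two releases. Each edge of $G'$ on whose arcs they disagree gives an accident, and this accident shares an edge with at most two others so obtained. Hence there are at most $15n/\eta$ such edges. Every other edge of $G'$ has the same pairs of labels as its image under $\phi_1$. $\square$

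The adversary thus learns, approximately, the release whose supernodes are the intersections of the original ones. If no two nodes are grouped together both times, that release is the naive anonymization of $G$.

## 4 Risk assessment for large supernodes

The data owner may respond by increasing $k$. Step 3 above then becomes expensive, since following a spanning forest costs about $\log k$ per node. The attack in this section avoids that cost. It samples a few neighbors of each node, and it shares the cost of describing the sample among several releases.

Fix $\varepsilon>0$. A *hub* is a node of degree above $D=d/\varepsilon$. An edge is *light* if neither end is a hub, and $\operatorname{hub}(G)$ counts the other edges.

**Theorem 3 (Reconstruction below the square root)** *For all $\varepsilon,\eta\in(0,1/2)$ there are constants $T$ and $C$ with the following property. Let $G$ be any graph with $d\le n^{\eta/10}$, and let $k\le n^{1/2-\eta}$. Draw $T$ random groupings independently, and allow each release to be altered arbitrarily by at most $\xi$ in the $1$-norm. From $n$, $m$, $\xi$ and the altered releases, an adversary can compute $\hat G$ such that, with probability $1-o(1)$,*

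$$\operatorname{dist}(G,\hat G)\le\varepsilon m+Cn+4\operatorname{hub}(G)+2\xi .$$

If $d<C$, the empty graph meets this bound. We therefore assume $d\ge C$.

Let $\phi$ be a correspondence and $X$ a set of arcs in its domain. Let $x_{wv}$ count the arcs of $X$ that have tail $w$ and whose images have tail $v$. The *defect* of $X$ is

$$\operatorname{def}(X)=\sum_w\Big(\sum_vx_{wv}-\max_vx_{wv}\Big).$$

It measures how much the nodes of $G'$ are assembled from pieces of different nodes of $G$. Removing one arc lowers it by at most one. We write $\operatorname{def}(\phi)$ when $X$ is the whole domain.

**Definition 3 (Rigidity)** A tuple $(G,\ell_1,\dots,\ell_T)$ is *rigid* if

$$\frac1T\sum_t\operatorname{def}(\phi_t)\le\frac{\varepsilon m}4$$

for every graph $G'$ with $n$ nodes and $m$ edges, all groupings $\ell'_t$, and all correspondences $\phi_t$ from $(G',\ell'_t)$ to $(G,\ell_t)$ that use only light edges of both graphs.

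**Lemma 3** *For suitable $T$ and $C$, and $d\ge C$, the true tuple in Theorem 3 is rigid with probability $1-o(1)$.*

*Proof* Put $j=\lceil2/\eta\rceil$ and $A=n^{\eta/9}$, so that $D\le A$. We will choose $\lambda$ large and $\gamma$ small in terms of $\varepsilon$ and $\eta$, and set

$$C=20\lambda/\gamma^2,\qquad T=\lceil13\lambda/\gamma^3\rceil .$$

Within this proof, neighbors and arcs in $G$ refer to light edges only.

*Typical groupings.* An arc $(v,u)$ of $G$ is *bad* if $u$ has the label of $v$ or of another neighbor of $v$. A grouping is *typical* if:

- every supernode has at most $kA$ nodes;
- at most $n$ arcs are bad;
- for any two different labels, at most $A^3$ nodes have neighbors with both labels.

By (1), the first condition fails with probability at most $q(e^2/A)^{kA}$. The expected number of bad arcs is $O(nA^2/q)=o(n)$. If the third condition fails, then $j$ of the nodes concerned have disjoint neighborhoods, which has probability at most $q^2(ne^2A^2/q^2)^j=o(1)$. So with high probability all $T$ groupings are typical.

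*Sketches.* A *sketch* consists of a set $S\subseteq V$ with $|S|\le\gamma n/20$ and at most $\lambda n/\gamma$ ordered pairs $(w,z)\in V\times S$, at most $D$ of them for each $w$. There are at most $n^{3\lambda n/\gamma}$ sketches.

Take a sketch, a map $\sigma:S\to[q]$, a set $R\subseteq V$ and a grouping $\ell$. Let $\Lambda_w$ be the set of labels $\sigma(z)$ over the pairs $(w,z)$ of the sketch. For $i=1,2$, let $N_i(w)$ be the set of $v\in R$ whose neighbors outside $R$ carry at least $i$ different labels from $\Lambda_w$.

A *coincidence* is a set of $j$ nodes of some $N_1(w)$ with a common label, or two nodes of some $N_2(w)$ with a common label. The sketch *predicts* $\ell$ if $\ell$ is typical and, for some $\sigma$ and $R$, there are at least $\gamma n$ disjoint coincidences. We claim that for a fixed sketch,

$$\Pr[\text{the sketch predicts }\ell]\le n^{-\gamma n/4}. \tag{4}$$

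First let the labels be independent. Fix $\sigma$ and $R$, and expose the labels outside $R$. This determines the sets $N_i(w)$, and $\ell$ can be typical only if $|N_1(w)|\le kA^3$ and $|N_2(w)|\le A^5$ for all $w$. In that case the expected number of coincidences is at most

$$nq\,(kA^3/q)^j+nA^{10}/q\le n^{0.6}.$$

Here we used $k/q\le n^{-2\eta}$, which is the square-root condition. By Lemma 1, $\gamma n$ disjoint coincidences occur with probability at most $n^{-0.39\gamma n}$. Summing over $\sigma$ and $R$ costs a factor of at most $n^{\gamma n/20}2^n$. By (1), passing to balanced groupings costs at most $e^n$. This proves (4).

The probability that some sketch predicts at least $\gamma T$ of the groupings is therefore at most

$$n^{3\lambda n/\gamma}\,2^T\,n^{-\gamma^2Tn/4}=o(1).$$

Assume from now on that no sketch does so and that all groupings are typical. We deduce rigidity. Take $G'$, $\ell'_t$ and $\phi_t$ as in Definition 3.

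*Choosing $R$.* Let $X_t$ be the set of arcs whose images under $\phi_t$ are not bad. Then $\operatorname{def}(\phi_t)\le\operatorname{def}(X_t)+n$. For $R\subseteq V$, let $X'_t$ keep the arcs of $X_t$ whose images have tail in $R$ and head outside $R$. We claim that some $R=R_t$ gives

$$\operatorname{def}(X'_t)\ge\operatorname{def}(X_t)/32. \tag{5}$$

Suppose $w$ is the tail of $x\ge1$ arcs of $X_t$, and contributes $r$ to $\operatorname{def}(X_t)$ and $r'$ to $\operatorname{def}(X'_t)$. Count the ordered pairs of arcs at $w$ whose images have different tails. There are at least $xr$ in $X_t$ and at most $2xr'$ in $X'_t$. In such a pair, both image tails have label $\ell'_t(w)$ and neither image head does. The pair therefore survives a uniformly random $R$ with probability at least $1/16$. Hence $\mathbb Er'\ge r/32$, which gives (5).

*Choosing the sketch.* Let $S$ contain each node independently with probability $p=\lambda/d$, and take the light arcs of $G'$ with head in $S$. We have $\mathbb E|S|\le\gamma^2n/20$, and the expected number of arcs is at most $\lambda n$. By Markov's inequality, the result is a sketch with probability at least $1-2\gamma$.

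Choose $t$ uniformly, independently of $S$. With probability at least $1-3\gamma$, we have a sketch that does not predict $\ell_t$. Call this event $\mathcal E$.

Let $X''$ consist of the arcs of $X'_t$ with head in $S$. Arcs with a common tail have different heads. So, given $t$, each count $x''_{wv}$ is binomial with mean $px'_{wv}$. Bounding the largest deviation by the square root of the sum of squared deviations gives

$$\mathbb E_S\max_vx''_{wv}\le p\max_vx'_{wv}+\Big(p\sum_vx'_{wv}\Big)^{1/2}.$$

Summing over $w$ and using Cauchy–Schwarz,

$$\mathbb E\operatorname{def}(X'')\ge p\,\mathbb E_t\operatorname{def}(X'_t)-n\sqrt\lambda . \tag{6}$$

*Bounding the sampled defect.* Let $y_v=\sum_wx''_{wv}$. The arcs of $X_t$ whose images have tail $v$ have heads with different labels, because their images are not bad. So, given $t$, $y_v$ is binomial with mean at most $pD=\lambda/\varepsilon$. Hence $\mathbb E\sum_vy_v^2\le2n(\lambda/\varepsilon)^2$.

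On $\mathcal E$, use $\sigma=\ell'_t|_S$ and $R=R_t$, and let $B$ be the union of a maximal family of disjoint coincidences. Then $B$ meets every coincidence, and $|B|\le j\gamma n$. Off $\mathcal E$, let $B=V$. Thus $\mathbb E|B|\le(j+3)\gamma n$.

On $\mathcal E$, the nodes $v$ with $x''_{wv}\ge1$ lie in $N_1(w)$ and all have label $\ell'_t(w)$. Those with $x''_{wv}\ge2$ lie in $N_2(w)$. Outside $B$, there are therefore fewer than $j$ of the first kind and at most one of the second. It follows that $\operatorname{def}(X'')\le jn+\sum_{v\in B}y_v$, and this holds trivially off $\mathcal E$. By Cauchy–Schwarz,

$$\mathbb E\operatorname{def}(X'')\le jn+\frac{\lambda n}{\varepsilon}\sqrt{2(j+3)\gamma}. \tag{7}$$

Combining (5), (6) and (7),

$$\frac1T\sum_t\operatorname{def}(\phi_t)\le\frac{2m}{C}+64m\left(\frac1{\sqrt\lambda}+\frac j\lambda+\frac{\sqrt{2(j+3)\gamma}}\varepsilon\right).$$

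This is at most $\varepsilon m/4$ when $\lambda$ is large and $\gamma$ is small. $\square$

*Proof of Theorem 3* The adversary enumerates the rigid tuples with $n$ nodes and $m$ edges whose releases are each within $\xi$ of the observed ones. It outputs the graph $\hat G$ of a tuple that minimizes $\operatorname{hub}(\hat G)$, or the empty graph if there is none.

By Lemma 3, the true tuple is on the list with high probability. The releases of the true and chosen tuples then differ by at most $2\xi$. Both graphs have $m$ edges, so for each $t$ some correspondence $\phi_t$ matches at least $m-\xi-2\operatorname{hub}(G)$ edges, all light in both graphs. Both tuples are rigid, so for some $t$,

$$\operatorname{def}(\phi_t)+\operatorname{def}(\phi_t^{-1})\le\varepsilon m/2 .$$

Let each node of either graph choose a node of the other that maximizes their count $x_{wv}$. Mutual choices form a partial bijection. It agrees with $\phi_t$ on the tails of all but $\varepsilon m/2$ matched arcs. Any extension to a bijection therefore preserves at least $m-\xi-2\operatorname{hub}(G)-\varepsilon m/2$ edges, which gives the stated distance. $\square$

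## 5 Mitigating reconstruction risk

When $k\ge n^{1/2+\eta}$, one release has too few entries to describe the graph. This says nothing about composition, because polynomially many releases have far more entries than are needed. We show that the releases nevertheless reveal little beyond the counts of small subgraphs.

### 5.1 Leakage through summary statistics

**Lemma 4** *Given a discrete variable $X$, let $Y_1,\dots,Y_T$ be independent with law $P_X$ on a fixed set of at most $\exp(n^3)$ points. Let $F$ be a function of $X$. Suppose $\mathbb E\|P_X-Q_F\|_1\le\delta$ for some real vectors $Q_F$ that depend only on $F$. Then*

$$I(X;Y_1,\dots,Y_T)\le H(F)+T\big(n^3\delta+2\sqrt\delta\big).$$

*Proof* Let $\bar P_F=\mathbb E[P_X\mid F]$. By convexity, $\mathbb E\|\bar P_F-Q_F\|_1\le\delta$. The mean total variation distance between $P_X$ and $\bar P_F$ is therefore at most $\delta$. By coupling and Fano's inequality, laws at total variation distance $u$ have entropies within $n^3u+2\sqrt u$. Thus $I(X;Y_1\mid F)\le n^3\delta+2\sqrt\delta$. Conditional independence bounds the total information by $H(F)+T\,I(X;Y_1\mid F)$. $\square$

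We apply the lemma with $T\le n^a$ and $\delta\le n^{-2a-4}$, where $1\le a\le\log n$. The statistic $F$ will be a list of at most $(2L)^{2L}$ integers in $[0,n^{2L}]$, with $L=O(a/\eta)$. The leakage is then at most

$$\exp(C_\eta\,a\log2a)\,\log n. \tag{8}$$

This is $O(\log n)$ for fixed $a$, and $n^{o(1)}$ for $a=o(\log n/\log\log n)$.

### 5.2 Generalization with spurious edges

**Definition 4 (Padded release)** Let $k\ge n^{1/2+\eta}$ and $b=\lceil n^\eta\rceil$. A *padded release* uses an independent grouping and adds an independent $\mathrm{Binomial}(b,1/2)$ variable to each count. It does not list the supernode sizes.

Padding adds at most $q^2b\le2n^{1-\eta}$ edges. By Theorem 3, an alteration this small would not stop the attack below the square root.

**Theorem 4 (Protection for all graphs of small degree)** *Fix $\eta\in(0,1/2)$, and consider graphs on $n$ nodes with maximum degree at most $\Delta=n^{\eta/10}$.*

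1. *Suppose $G$ and $G'$ contain equally many copies of each connected graph with at most $L$ edges. The laws of their padded releases are within total variation distance $n^{1-\eta L/8}+\exp(-n^{\eta/4})$.*
2. *For every prior on these graphs and $1\le a\le\log n$, the leakage of up to $n^a$ independent padded releases is at most (8).*

The idea is that adding one edge barely changes the law of a padded count. We can therefore expand the law of the release in small connected subgraphs.

*Proof* Let $N=q(q+1)/2$ be the number of counts, and let $\nu$ be the law of the padding on $\mathbb Z^N$. Let $\tau_c$ be the operator that shifts coordinate $c$ by one. The padded release has law $\Phi_G\nu$, where

$$\Phi_G=\mathbb E_\ell\prod_{uv\in E}\tau_{\{\ell(u),\ell(v)\}} .$$

This operator is an average of shifts, so it does not increase the $1$-norm.

*Removing high frequencies.* Put $\theta=n^{-\eta/3}$. For a sequence $g$ on $\mathbb Z$ with Fourier transform $\hat g$, Cauchy–Schwarz with weights $1+\theta^2x^2$ and Parseval's identity give

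$$\|g\|_1=O(\theta^{-1/2})\big(\|\hat g\|_2+\theta\|\hat g'\|_2\big). \tag{9}$$

Let $\chi$ equal one on $[-\theta/2,\theta/2]$, vanish outside $[-\theta,\theta]$, and be linear in between. Multiply the transform of each binomial factor of $\nu$ by $\chi$, and call the resulting product $\tilde\nu$. The binomial transform has modulus $|\cos(t/2)|^b\le e^{-bt^2/8}$ on $[-\pi,\pi]$, and its derivative has modulus at most $b|\cos(t/2)|^{b-1}$. By (9), each factor changes by $\exp(-\Omega(n^{\eta/3}))$ in the $1$-norm. Hence

$$\|\nu-\tilde\nu\|_1\le\exp(-n^{\eta/4}).$$

Let $\mathcal B$ be the Banach space of summable functions on $\mathbb Z^N$ whose transforms vanish outside $[-\theta,\theta]^N$. It contains $\tilde\nu$ and is preserved by shifts. On $\mathcal B$, the operator $\nabla_c=\tau_c-I$ is convolution in coordinate $c$ with the sequence whose transform is $(e^{it}-1)\chi(t/2)$. By (9), its norm on $\mathcal B$ is at most some $\rho=O(\theta)$.

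*Expanding in subgraphs.* Call a nonempty connected set of edges $\Gamma$ a *polymer*, and put

$$W(\Gamma)=\mathbb E_\ell\prod_{uv\in\Gamma}\nabla_{\{\ell(u),\ell(v)\}} .$$

These operators commute. Each depends only on the isomorphism type of $\Gamma$ and has norm at most $\rho^{|\Gamma|}$ on $\mathcal B$. Substitute $\tau_c=I+\nabla_c$ into $\Phi_G$ and use the independence of the labels. This shows that $\Phi_G$ is the sum of $\prod W(\Gamma)$ over all sets of node-disjoint polymers.

Regard that sum as a polynomial in variables $W(\Gamma)$, and expand its logarithm as a power series. We use the Kotecký–Preiss theorem [14] in the form of [11, Theorem 5.4]. Every monomial of the series involves polymers with a connected union, and its coefficient depends only on their multiplicities and intersections. Moreover, if

$$\sum_{\Gamma:\,v\in V(\Gamma)}x^{|\Gamma|}e^{|V(\Gamma)|}\le1\quad\text{for every node }v,$$

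then the absolute values of the terms at $W(\Gamma)=x^{|\Gamma|}$ sum to at most $n$.

At most $\Delta^{2i}$ polymers with $i$ edges contain a given node, since each is traced by a walk of length $2i$ from that node. So the condition holds with $x=1/(12\Delta^2)$. Also $\rho/x\le n^{-\eta/8}$. By absolute convergence we may substitute our commuting operators into the series, obtaining $\Phi_G=\exp(\Psi_G)$ on $\mathcal B$.

Consider the terms whose polymers have total size at most $L$, counted with multiplicity. Grouping them by their union shows that their sum depends only on the counts of connected subgraphs with at most $L$ edges. The other terms have total norm at most $n(\rho/x)^{L+1}$. Therefore

$$\|\Psi_{G'}-\Psi_G\|\le\alpha:=2n^{1-\eta(L+1)/8}.$$

If $\alpha>1$, the first claim is trivial. Otherwise, $\Phi_{G'}=\exp(\Psi_{G'}-\Psi_G)\Phi_G$ gives

$$\|(\Phi_{G'}-\Phi_G)\tilde\nu\|_1\le(e^\alpha-1)\|\tilde\nu\|_1\le4\alpha .$$

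The total variation distance is thus at most $2\alpha+\|\nu-\tilde\nu\|_1$, which proves the first claim.

For the second, apply Lemma 4 with $F$ the list of subgraph counts and $L$ a sufficiently large multiple of $a/\eta$. Take $Q_F$ to be the law of the release for any one graph in the class with those counts. $\square$

### 5.3 Erdős–Rényi graphs

For a random graph no padding is needed. The next result applies to the exact, $k$-anonymous releases of [13].

**Theorem 5 (Protection for exact releases)** *Fix $\eta\in(0,1/2)$, and let $k\ge n^{1/2+\eta}$. Let $G$ be uniform among graphs with $n$ nodes and $m$ edges, where $1\le d\le\sqrt{\log n}$. For $1\le a\le\log n$, the leakage of up to $n^a$ releases with independently drawn balanced groupings is at most (8).*

*Proof* We first replace the graph by a list $\omega$ of $m$ independent uniform elements of $V\times V$. Let $Y_\ell(\omega)$ count these by ordered pairs of labels. Its law $\pi$ is the same for every balanced $\ell$.

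Let $P_\omega(y)=\Pr_\ell[Y_\ell(\omega)=y]$. Write $P_\omega(y)=\sum_{i=0}^mP^{(i)}_\omega(y)$ for its orthogonal Hoeffding decomposition by the number of coordinates of $\omega$ involved, and put

$$t_i=\sum_y\frac{\mathbb E\big[P^{(i)}_\omega(y)^2\big]}{\pi(y)} .$$

*A trace formula.* Obtain $\omega'$ by keeping each coordinate of $\omega$ with probability $\rho$ and resampling it otherwise. For two balanced groupings $\ell,\ell'$ drawn independently,

$$\sum_it_i\rho^i=\mathbb E_{\ell,\ell'}\sum_y\Pr\big[Y_{\ell'}(\omega')=y\mid Y_\ell(\omega)=y\big]. \tag{10}$$

Let $M$ be the doubly stochastic matrix with entries $M_{bc}=|\ell^{-1}(b)\cap\ell'^{-1}(c)|/k$. Given the label pairs of $\omega$, those of $\omega'$ are independent. Their transition matrix is $\rho\,M\otimes M+(1-\rho)U$, where $U$ has all entries $q^{-2}$.

The inner sum in (10) is the trace of the induced action of this matrix on homogeneous polynomials of degree $m$, as one sees in the monomial basis. It therefore equals $h_m$ of the eigenvalues, where $h_m$ is the complete homogeneous symmetric polynomial. This is MacMahon's master theorem.

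Write the eigenvalues of $M\otimes M$ as $(1,\beta)$. Those of the transition matrix are then $(1,\rho\beta)$. Comparing coefficients in (10) gives $t_i=\mathbb Eh_i(\beta)$. With $s_r=h_r(1,\beta)$,

$$\sum_{L<i\le m}t_i=\mathbb E[s_m-s_L]. \tag{11}$$

Each $s_r$ is nonnegative, being a sum of probabilities.

*Typical overlaps.* Let $M_0$ be $M$ with $1/q$ subtracted from every entry, and put $\theta=n^{-\eta/2}$. Call $M$ *typical* if $|\operatorname{tr}M_0|\le\theta$ and the Frobenius norm satisfies $\|M_0\|_F\le\theta$. In that case $|\operatorname{tr}M_0^r|\le\theta^r$ for all $r\ge1$.

The power sums of $\beta$ are $p_r=(1+\operatorname{tr}M_0^r)^2-1$, so $|p_r|\le3\theta^r$. The series $\sum_ih_i(\beta)z^i=\exp(\sum_rp_rz^r/r)$ is thus dominated, coefficient by coefficient, by $(1-\theta z)^{-3}$. Hence $|h_i(\beta)|\le(3\theta)^i$, and $s_m-s_L\le(3\theta)^L$.

*Other overlaps.* Let $u=\max(|\operatorname{tr}M_0|,\|M_0\|_F^2)$, which is at most $q$. The eigenvalues of $M_0$ have modulus at most one, so $|\operatorname{tr}M_0^r|\le u$ for all $r\ge1$. Taking $z=m/(m+1)$,

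$$s_m\le z^{-m}\sum_rs_rz^r=z^{-m}\exp\Big(\sum_{r\ge1}(\operatorname{tr}M^r)^2z^r/r\Big)\le e\,(m+1)^{(1+u)^2}. \tag{12}$$

Fix $\ell$, and suppose for the moment that $\ell'$ is an independent grouping. The rows of $M_0$ are then independent, and each has expected Euclidean norm at most $k^{-1/2}$. By the bounded differences inequality, a row's norm exceeds $k^{-1/2}+x$ with probability at most $e^{-kx^2}$. Thus $\mathbb E\exp(k\|\text{row}\|^2/4)\le4$. Also, $k\operatorname{tr}M$ is binomial with mean $k$. It follows that

$$\Pr[\|M_0\|_F^2\ge x]\le4^qe^{-kx/4},\qquad\Pr[|\operatorname{tr}M_0|\ge x]\le2e^{-k\min(x,x^2)/3}.$$

Equal sizes are the most likely of at most $(n+1)^q$ size vectors. Conditioning $\ell'$ on equal sizes therefore multiplies these bounds by at most $(n+1)^q$.

Since $q\log n=o(\sqrt n)$ and $k\theta^2\ge\sqrt n$, the matrix $M$ is atypical with probability $e^{-\Omega(\sqrt n)}$. Likewise, $\Pr[u\ge x]\le e^{-\Omega(kx)}$ for $x\ge1$. For $1\le x\le q$ we have $(x+2)^2\log(m+1)=o(kx)$, again by the square-root condition. Summing (12) over unit intervals of $u$ shows that atypical overlaps contribute at most $e^{-\Omega(\sqrt n)}$ to (11).

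*Applying Lemma 4.* Let $Q_\omega=\sum_{i\le L}P^{(i)}_\omega$. By Cauchy–Schwarz,

$$\mathbb E\|P_\omega-Q_\omega\|_1\le\big((3\theta)^L+e^{-\Omega(\sqrt n)}\big)^{1/2}. \tag{13}$$

Each $Q_\omega(y)$ is a sum of functions of $L$ coordinates. It is invariant under permuting coordinates and under renaming nodes. Averaging over both symmetries shows that it depends only on the following statistic $F$: for each pattern of equalities among $2L$ endpoints, the number of ordered $L$-tuples of distinct coordinates with that pattern. There are at most $(2L)^{2L}$ patterns.

Finally, condition on $\omega$ having no loop and no repeated unordered pair. This event has probability at least $\exp(-d-d^2/2)\ge1/n$, so the bound (13) grows by a factor of at most $n$. The underlying graph is now uniform, and its releases are functions of the ordered counts. Apply Lemma 4 to $\omega$, with $L$ a sufficiently large multiple of $a/\eta$. $\square$

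### 5.4 Discussion

Theorems 3 and 5 give both sides of the transition for one model and one mechanism.

**Corollary 1 (Square-root law)** *For all $\varepsilon,\eta\in(0,1/2)$ there is $d_0$ such that the following holds. Let $G$ be uniform among graphs with $n$ nodes and $m$ edges, where $d_0\le d\le\sqrt{\log n}$. Let the releases be exact and use independently drawn balanced groupings.*

1. *If $k\le n^{1/2-\eta}$, a constant number of releases gives $\hat G$ with $\mathbb E\operatorname{dist}(G,\hat G)\le\varepsilon m$.*
2. *If $k\ge n^{1/2+\eta}$, every estimate based on $n^{o(\log n/\log\log n)}$ releases has $\operatorname{dist}(G,\hat G)>m/2$ with probability $1-o(1)$.*

*Proof* Apply Theorem 3 with $\varepsilon'=\varepsilon/20$. An end of a given edge has expected degree at most $d+1$, so $\mathbb E\operatorname{hub}(G)\le4\varepsilon'm$. The error never exceeds $2m$, so its expectation is at most $17\varepsilon'm+Cn+o(m)$. This proves the first claim for large $d_0$.

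There are $n^{m+o(m)}$ possible graphs. At most $n!\,n^{m/2+o(m)}$ of them lie within distance $m/2$ of a fixed graph. For $d\ge6$, the ratio is $n^{-\Omega(m)}$. The second claim follows from Theorem 5 and Fano's inequality. $\square$

These results have limits. The constants in Theorem 3 are large, and its bound is informative only when $d$ exceeds them and hubs carry few of the edges. Theorems 3–5 require random groupings, which preserve less structure than groupings fitted to the graph. Small leakage is also different from differential privacy. The releases can reveal the number of edges, so an adversary who knows all but one edge can learn the last one.

## 6 Related work

### 6.1 Attacks

Backstrom et al. [3] and Narayanan and Shmatikov [17] attack releases in which each person remains a separate node. Ganta et al. [12] introduced composition attacks on tables, and Cohen [6] showed how to undo generalization in certain minimal $k$-anonymizations of tables. Porcedda [18] studies the edge overlap obtained by sampling graphs from a released block description. We know of no earlier reconstruction guarantee for several generalized graphs with unknown groupings.

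### 6.2 Reconstruction and alignment

The reconstruction attack of Dinur and Nissim [9] assumes that the adversary knows which records each count covers. Dasarathy et al. [7] recover sparse graphs from block counts over about $\sqrt n\log n$ overlapping groups. Theirs is the closest earlier appearance of the square-root scale, but their groups are known. With known groups, repeated releases are linear measurements. The barrier in Section 5 arises because the groups are hidden.

Thresholds for aligning correlated random graphs are given in [8, 21], and Vassaux [20] treats inhomogeneous models. McGregor and Sengupta [16] reconstruct random graphs from unlabeled random subgraphs. In these problems an observed node represents one original node. Theorem 2 uses a first-moment argument of the kind familiar from that literature. Theorems 1 and 3 allow unknown many-to-one maps and place no distribution on the graph. Guessing the labels of a small sample, as in Lemma 3, goes back to Arora et al. [2].

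### 6.3 Limits on inference

In multi-reference alignment, a signal is observed after unknown shifts and Gaussian noise. Low moments govern estimation at high noise [4], and the sample complexity has a phase transition in high dimension [19]. Section 5 exhibits a related phenomenon for graph generalization, including a case with no added noise.

Borgs et al. [5] used cluster expansions to relate small subgraph counts to weighted homomorphism counts. Theorem 4 applies that idea with shift operators as weights. The analysis of a doubly stochastic overlap matrix in Theorem 5 follows the approach of second-moment arguments for graph coloring [1].

## 7 Conclusion

A guarantee for one generalized graph can fail to survive a second release, even when the adversary starts with no background knowledge. For sparse networks and random groupings, we have shown that the critical supernode size is $n^{1/2+o(1)}$. On sparse Erdős–Rényi graphs of sufficiently large average degree, the number of releases needed for reconstruction jumps there from constant to superpolynomial. It remains open whether the attacks can be made efficient, what happens inside the critical window, and whether Theorem 4 holds without padding.

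## References

1. D. Achlioptas and A. Naor. The two possible values of the chromatic number of a random graph. *Annals of Mathematics*, 162, 2005.
2. S. Arora, D. Karger, and M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences*, 58, 1999.
3. L. Backstrom, C. Dwork, and J. Kleinberg. Wherefore art thou R3579X? Anonymized social networks, hidden patterns, and structural steganography. In *WWW*, 2007.
4. A. S. Bandeira, J. Niles-Weed, and P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning*, 2, 2019.
5. C. Borgs, J. Chayes, J. Kahn, and L. Lovász. Left and right convergence of graphs with bounded degree. *Random Structures & Algorithms*, 42, 2013.
6. A. Cohen. Attacks on deidentification's defenses. In *USENIX Security*, 2022.
7. G. Dasarathy, P. Shah, B. N. Bhaskar, and R. Nowak. Sketching sparse matrices, covariances, and graphs via tensor products. *IEEE Transactions on Information Theory*, 61, 2015.
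8. J. Ding and H. Du. Matching recovery threshold for correlated random graphs. *Annals of Statistics*, 51, 2023.
9. I. Dinur and K. Nissim. Revealing information while preserving privacy. In *PODS*, 2003.
10. P. Erdős and P. Tetali. Representations of integers as the sum of $k$ terms. *Random Structures & Algorithms*, 1, 1990.
11. S. Friedli and Y. Velenik. *Statistical Mechanics of Lattice Systems*. Cambridge University Press, 2017.
12. S. R. Ganta, S. P. Kasiviswanathan, and A. Smith. Composition attacks and auxiliary information in data privacy. In *KDD*, 2008.
13. M. Hay, G. Miklau, D. Jensen, D. Towsley, and C. Li. Resisting structural re-identification in anonymized social networks. *The VLDB Journal*, 19(6):797–823, 2010.
14. R. Kotecký and D. Preiss. Cluster expansion for abstract polymer models. *Communications in Mathematical Physics*, 103, 1986.
15. M. V. Lomonosov and V. P. Polesskii. Lower bound of network reliability. *Problems of Information Transmission*, 8, 1972.
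16. A. McGregor and R. Sengupta. Graph reconstruction from random subgraphs. In *ICALP*, 2022.
17. A. Narayanan and V. Shmatikov. De-anonymizing social networks. In *IEEE Symposium on Security and Privacy*, 2009.
18. R. Porcedda. Equitable partition realizability for dynamics-preserving and privacy-aware network reconstruction. arXiv:2609.16762, 2026.
19. E. Romanov, T. Bendory, and O. Ordentlich. Multi-reference alignment in high dimensions: sample complexity and phase transition. *SIAM Journal on Mathematics of Data Science*, 3, 2021.
20. L. Vassaux. Graph alignment in sparse inhomogeneous models via self-overlap. arXiv:2607.14948, 2026.
21. Y. Wu, J. Xu, and S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. *IEEE Transactions on Information Theory*, 68, 2022.
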